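\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,mathtools,geometry,bm}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\osc}{\operatorname{osc}}

\title{Estimating the Shannon Entropy under Regular Variation:\\
A Phase Transition at Exponent $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy estimators for undersampled populations extrapolate from the observed species to the unobserved ones, often by appealing to a power law.
This study determines how much such an assumption can achieve.
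Suppose that the ranked probabilities are proportional to $f(1),\ldots,f(K)$, where $f$ is nonincreasing and regularly varying with index $-s$, that $f$ and $K$ are unknown, and that the unlabeled frequencies of $N$ independent observations are available.
For each given $s$, we characterize the sample sizes that allow consistent estimation of the Shannon entropy for every such $f$ as $K\to\infty$.
The condition is $N/\sqrt K\to\infty$ for $0\le s<1/2$, $\liminf N\log K/K>0$ for $1/2\le s\le1$, and $N\to\infty$ for $s>1$.
Thus the required sample size jumps at $s=1/2$, and from there up to Zipf's exponent $s=1$ it has the same order as for arbitrary distributions.
We also construct one explicit estimator that does not use $s$.
Ignorance of $s$ changes the critical power of $K$ only for $s<1/2$, where it becomes $\min\{2/3,1-s\}$.
Finally, for $1/2\le s\le 1$ and $N\asymp K^\theta$ with $1-s<\theta<1$, we obtain the minimax rate under logarithmic bounds on the remainder of regular variation.
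\end{abstract}

\section{Introduction}\label{sec:intro}

The Shannon entropy of a probability vector $\bm p=(p_1,\ldots,p_K)$,
\[
H(\bm p)=-\sum_{i=1}^Kp_i\log p_i,
\]
is a standard index of diversity.
In ecology and linguistics, it often has to be estimated from a sample whose size $N$ is far below the unknown number of species $K$.
Archer et al.~\cite{Archer} and Hashino and Tsukuda~\cite{HT1} address this situation by modeling the unobserved species with a Pitman--Yor process.
The latter authors study the entropy of regularly varying distributions and report good numerical results for $N\ll K$, including for a truncated Zipf law.
They prove consistency for fixed $K$ and leave the error analysis for future work.
Behind this approach lies a basic question: \emph{if the population really follows a power law, in the sense of regular variation, how small a sample determines its entropy?}

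Existing results do not answer this question.
Over all distributions on $K$ species, uniformly consistent estimation is possible if and only if $N\log K/K\to\infty$; see Valiant and Valiant~\cite{VV}, Jiao et al.~\cite{Jiao}, and Wu and Yang~\cite{WY}.
However, the populations in their lower bounds are not constrained to follow a power law.
At the other extreme, Ma~\cite{Ma} observed that coincidences reveal the entropy of a uniform population once $N\gg\sqrt K$.
Nemenman~\cite{Nemenman} and Hern\'andez et al.~\cite{Hernandez} showed that Bayesian estimators rely largely on such coincidences, and the latter point out that matching prior assumptions to the data remains an open problem.
The theory for power laws, such as \cite{AK,HT2,Mesner} for the entropy and \cite{FN} for unseen species, concerns summable tails on an infinite set.
In that setting the unobserved probability mass tends to zero, whereas here it may tend to one.

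We answer the question for populations with $p_i\propto f(i)$ $(i=1,\ldots,K)$, where $f$ is an unknown nonincreasing sequence that is regularly varying with index $-s$.
The critical sample sizes for consistent estimation for every such $f$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc}
 & $0\le s<1/3$ & $1/3\le s<1/2$ & $1/2\le s\le1$ & $s>1$\\\hline
$s$ known & $K^{1/2}$ & $K^{1/2}$ & $K/\log K$ & $1$\\
$s$ unknown & $K^{2/3}$ & $K^{1-s+o(1)}$ & $K/\log K$ & $1$
\end{tabular}
\end{center}
The main finding is the jump at $s=1/2$.
For $s<1/2$, the coincidence probability $\sum_ip_i^2$ is dominated by ranks of order $K$, and therefore measures $K$.
For $1/2\le s\le1$, we show that a change of $K$ can be hidden, in order $\log K$ power sums simultaneously, by an arbitrarily slow change of $i^sf(i)$.
Hence the barrier $K/\log K$ is already present within the regularly varying populations of a single known index.
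We also determine how much faster the slowly varying factor must stabilize, on a logarithmic scale, for the barrier to disappear.

Throughout, $n_i$ is the frequency of species $i$, $m_j$ is the number of species observed exactly $j$ times, and $S_\alpha=S_\alpha(\bm p)=\sum_ip_i^\alpha$.
We write $\phi_j(\lambda)=e^{-\lambda}\lambda^j/j!$ and denote Euler's constant by $\gamma_{\mathrm E}$.
The letter $C$ stands for positive constants that may vary between occurrences.

Section~\ref{sec:main} introduces the model and states the results.
Section~\ref{sec:estimator} constructs the estimator, and Section~\ref{sec:consistency} proves its consistency.
Section~\ref{sec:hard} constructs regularly varying populations that cannot be told apart, and Section~\ref{sec:necessity} deduces the necessary conditions.
Section~\ref{sec:rates} treats convergence rates, and Section~\ref{sec:conclusion} concludes.

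\section{Regularly varying populations and main results}\label{sec:main}

\subsection{The model}

For $s\ge0$ and $f:\mathbb N\to(0,\infty)$, put
\[
\osc_sf(i)=\max_{i\le j\le2i}\left|\log\frac{j^sf(j)}{i^sf(i)}\right|.
\]
Let $\RR_s$ be the set of nonincreasing $f$ with $\osc_sf(i)\to0$ as $i\to\infty$.
By the uniform convergence theorem~\cite{BGT}, this convergence holds exactly when $t\mapsto f(\lceil t\rceil)$ is regularly varying with index $-s$.
The population $\bm p=\bm p^{f,K}$ is defined by
\[
p_i=\frac{f(i)}{f(1)+\cdots+f(K)}\quad(i=1,\ldots,K).
\]
We observe $N$ independent draws from $\bm p$.
The ranks of the species are not observed.
Accordingly, an \emph{estimator} is a possibly randomized function of $(m_j)_{j\ge1}$, defined for every sample size.
It is \emph{consistent} along a sequence of populations and sample sizes if $\hat H-H(\bm p)\to^p0$.

\begin{dfn}
A nondecreasing function $N_0:\mathbb N\to\mathbb N$ is \emph{sufficient for $\RR_s$} if there is an estimator $\hat H$ such that, for every $f\in\RR_s$ and $\varepsilon>0$,
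\[
\lim_{K\to\infty}\ \sup_{N\ge N_0(K)}\PP\big(|\hat H-H(\bm p^{f,K})|>\varepsilon\big)=0.
\]
\end{dfn}

The supremum over $N$ prevents the estimator from reading $K$ off the sample size.
No uniformity in $f$ is required.
We shall use the following standard consequences of regular variation.

\begin{lem}\label{lem:RV}
Let $f\in\RR_s$, $\alpha>0$, and $K\to\infty$.
\begin{enumerate}
\item[(a)] We have $p_1/p_K=K^{s+o(1)}$.
If $\alpha s<1$, then $S_\alpha\sim Kp_K^\alpha/(1-\alpha s)$.
If $\alpha s\ge1$, then $S_\alpha/(Kp_K^\alpha)\to\infty$ and $S_\alpha=p_1^\alpha K^{o(1)}$.
In particular, $Kp_K\to1-s$ when $s\le1$.
\item[(b)] Let $s<1$, let $I$ have distribution $\bm p$, and let $Y_s=\xi^{-s/(1-s)}$ with $\xi$ uniform on $(0,1)$.
Then $p_I/p_K$ converges in distribution to $Y_s$, and
\begin{equation}\label{eq:HK}
H(\bm p)=\log K-\log(1-s)-\frac s{1-s}+o(1).
\end{equation}
\end{enumerate}
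\end{lem}

\begin{proof}
Part (a) follows from Potter's bounds and Karamata's theorem applied to $f^\alpha$; see \cite[Section~1.5]{BGT}.
By the same theorem, $\PP(I\le vK)\to v^{1-s}$ for $0<v\le1$.
Since $f(\lceil vK\rceil)/f(K)\to v^{-s}$ locally uniformly, $p_I/p_K$ converges in distribution to $Y_s$.
For small $\eta>0$, part (a) shows that $\EE[(p_I/p_K)^\eta]$ is bounded.
Hence $\EE[\log(p_I/p_K)]\to s/(1-s)$, which gives \eqref{eq:HK}.
\end{proof}

\subsection{Critical sample sizes}

\begin{thm}\label{thm:main}
A nondecreasing function $N_0$ is sufficient for $\RR_s$ if and only if
\[
\begin{cases}
N_0(K)/\sqrt K\to\infty, & \text{when } 0\le s<1/2,\\
\liminf_{K\to\infty}N_0(K)(\log K)/K>0, & \text{when } 1/2\le s\le1,\\
N_0(K)\to\infty, & \text{when } s>1.
\end{cases}
\]
\end{thm}

By \eqref{eq:HK}, the theorem also settles the estimation of species richness for $s<1$.

\begin{cor}
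For $0\le s<1$, Theorem~\ref{thm:main} remains true if the requirement $\hat H-H(\bm p)\to^p0$ is replaced by $\hat K/K\to^p1$.
\end{cor}

The next two results concern an unknown exponent.
The constant $\bar s$ in the first one enters only the boundary case (iii).

\begin{thm}\label{thm:adaptive}
Fix $\bar s\in[1/2,1)$.
The estimator $\hat H$ in \eqref{eq:proposed}, which uses none of $s$, $f$, and $K$, has the following property.
For every $s\ge0$ and $f\in\RR_s$, it is consistent along every sequence with $K,N\to\infty$ that satisfies one of the conditions
\begin{enumerate}
\item[(i)] $s<1/2$ and $N^3S_3\to\infty$;
\item[(ii)] $s\le1$ and $N\log K/K\to\infty$;
\item[(iii)] $s\in[1/2,\bar s]\cup\{1\}$ and $\liminf N\log K/K>0$;
\item[(iv)] $s>1$.
\end{enumerate}
\end{thm}

\begin{prop}\label{prop:triple}
Let $s<1/2$, $f\in\RR_s$, and $K\to\infty$, and suppose that $N^3S_3(\bm p^{f,K})$ is bounded.
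Let $s'\ne s$ satisfy $0\le s'<\max\{s,1/3\}$.
Then there are $K'\asymp K$ such that no estimator based on $N$ observations is consistent along both $\bm p^{f,K}$ and the populations $q_i\propto i^{-s'}$ $(i=1,\ldots,K')$.
\end{prop}

By Lemma~\ref{lem:RV}, $S_3^{-1/3}$ is of order $K^{2/3}$ for $s<1/3$ and equals $K^{1-s+o(1)}$ for $1/3\le s<1/2$.
This gives the second row of the table in Section~\ref{sec:intro}.

\subsection{Convergence rates under a remainder condition}

For $A,\beta>0$, define
\[
\RR_s(\beta,A)=\{f\in\RR_s:\ \osc_sf(i)\le A(1+\log i)^{-\beta}\text{ for all }i\}.
\]
This is slow variation with remainder \cite[Section~3.12]{BGT}.
For example, slowly varying factors that are nonzero powers of $1+\log i$ correspond to $\beta=1$.
For $1/2\le s\le1$, we use the notation
\[
d=\frac1s\in[1,2],\qquad
\sigma=\begin{cases}1&(s<1),\\2&(s=1).\end{cases}
\]

\begin{thm}\label{thm:rate}
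Let $1/2\le s\le1$, $1-s<\theta<1$, $A>0$, and $\beta\ge\sigma$.
For the sample size $N=\lfloor k^\theta\rfloor$, put
\[
\mathcal E_k(c)=\inf_{\hat H}\ \sup_{f\in\RR_s(\beta,A)}\ \max_{k/4\le K\le2k}
\PP\big(|\hat H-H(\bm p^{f,K})|\ge c(\log k)^{\sigma-\beta}\big).
\]
Then $\lim_{c\to\infty}\limsup_{k\to\infty}\mathcal E_k(c)=0$, and $\liminf_{k\to\infty}\mathcal E_k(c)\ge1/3$ for some $c>0$.
\end{thm}

Thus the minimax rate is $(\log K)^{\sigma-\beta}$.
The classes grow as $\beta$ decreases, so at these sample sizes uniformly consistent estimation is possible if and only if $\beta>1$ for $1/2\le s<1$, and if and only if $\beta>2$ for $s=1$.

\section{Proposed estimator}\label{sec:estimator}

Put $n=N/2$.
We draw an independent Poisson variable with mean $n$ and keep a random subsample of that size, which is possible with probability tending to one.
In all upper bounds, $n_i$ and $m_j$ refer to this subsample.
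We may therefore assume that the $n_i$ are independent Poisson variables with means $\lambda_i=np_i$.
An estimator is set to zero whenever its formula is undefined.

\subsection{Estimation from double and triple coincidences}

For $s<1/2$, Lemma~\ref{lem:RV} gives $S_2\sim(1-s)^2/\{(1-2s)K\}$, and hence
\begin{equation}\label{eq:kappa}
H(\bm p)=-\log S_2+\kappa(s)+o(1),\qquad \kappa(s)=\log\frac{1-s}{1-2s}-\frac s{1-s}.
\end{equation}
The function $\kappa$ is strictly increasing, since it equals $-\log(1-t)-t$ at $t=s/(1-s)$.
The function $Q(s)=1+s^2/\{(1-s)(1-3s)\}$ is an increasing bijection from $[0,1/3)$ to $[1,\infty)$.
Using the usual unbiased estimators $\hat S_j=n^{-j}\sum_in_i(n_i-1)\cdots(n_i-j+1)$ of the power sums \cite{Acharya}, we set
\[
\hat Q=\max\Big\{1,\frac{\hat S_3}{\hat S_2^2}\Big\},\qquad
\hat s=Q^{-1}(\hat Q)+\frac{\log\hat Q}{3\log(1/\hat S_2)},\qquad
\hat H^{\mathrm C}=-\log\hat S_2+\kappa(\hat s).
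\]

\begin{prop}\label{prop:collision}
Let $s<1/2$, $f\in\RR_s$, and $K\to\infty$.
If $N/\sqrt K\to\infty$, then $-\log\hat S_2+\kappa(s)$ is consistent.
If $N^3S_3\to\infty$, then $\hat H^{\mathrm C}$ is consistent.
\end{prop}

\begin{proof}
For $j=2,3$, we have $\Var(n^j\hat S_j)\le C\sum_i(\lambda_i^j+\lambda_i^{2j-1})\le C\{n^jS_j+(n^jS_j)^{2-1/j}\}$.
Hence $\hat S_j/S_j\to^p1$ whenever $n^jS_j\to\infty$, and the first claim follows from \eqref{eq:kappa}.

If $n^3S_3\to\infty$, then also $n^2S_2\ge(n^3S_3)^{2/3}\to\infty$.
For $s<1/3$, Lemma~\ref{lem:RV} gives $S_3/S_2^2\to Q(s)$, so the two terms of $\hat s$ tend to $s$ and $0$.
For $1/3\le s<1/2$, it gives $S_3/S_2^2\to\infty$ and $S_3/S_2^2=K^{3s-1+o(1)}$, so the two terms tend to $1/3$ and $s-1/3$.
In both cases $\hat s\to^ps$.
\end{proof}

\begin{rem}
Formula \eqref{eq:kappa} also explains the behavior of the estimator in \cite{HT1}.
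Let $s<1/2$ and $\sqrt K\ll N\ll K$.
In the full sample, $N-m_1\sim N^2S_2$ in probability, so their auxiliary estimate $\hat K=N^2/(N-m_1)$ is equivalent to $1/S_2$.
On their branch with zero discount, the selected concentration parameter is equivalent to $\hat K/2$, and the estimate equals $-\log S_2+1-\log2+o_p(1)$.
It thus has the form \eqref{eq:kappa}, with the constant $1-\log2$ in place of $\kappa(s)$.
Triple coincidences supply the correct constant.
\end{rem}

\subsection{A linear estimator and its bias}

Let $h_j=\sum_{l=1}^j1/l$ with $h_0=0$, and define
\[
E_1(u)=\int_u^\infty\frac{e^{-y}}y\dd y,\qquad
g(u)=e^uE_1(u)=\int_0^\infty\frac{e^{-uy}}{1+y}\dd y,\qquad
J(z)=\sum_{j\ge0}\frac{(-z)^j}{(j!)^2}.
\]
The function $g$ is integrable near zero, $ug(u)\le1$, and $ug(u)\to1$ as $u\to\infty$.
Since $J(z)$ is the Bessel function $J_0(2\sqrt z)$, we have $|J(z)|<1$ and $|J(z)|\le z^{-1/4}$ for $z>0$.
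With $L=(\log n)/4$, set
\begin{gather*}
\hat H^{0}=\log n+\gamma_{\mathrm E}-\frac1n\sum_{j\ge1}jh_{j-1}m_j,\qquad
\hat\psi(u)=\frac1n\sum_{j\ge1}\frac{j(-u)^{j-1}}{(j-1)!}m_j,\\
\hat H^{\mathrm L}=\hat H^0+\int_0^L\hat\psi(u)g(u)\dd u.
\end{gather*}
The estimator $\hat H^0$ is of the harmonic type studied in \cite{Grassberger,Mesner}.
Bessel kernels also arise in the smoothed Good--Toulmin estimator of Orlitsky et al.~\cite{OSW}.
In this section and the next, $\|\cdot\|_2$ is the norm of $L^2(0,1)$ in the variable $v$.

\begin{prop}\label{prop:linear}
Let $\psi(u)=\sum_ip_ie^{-\lambda_i}J(u\lambda_i)$.
As $n\to\infty$, uniformly over finite probability vectors, $\|\hat\psi(Lv)-\psi(Lv)\|_2\to^p0$ and
\begin{align}
H(\bm p)-\hat H^0&=\sum_ip_iE_1(\lambda_i)+O_p(n^{-1/2}\log n),\label{eq:H0}\\
H(\bm p)-\hat H^{\mathrm L}&=\int_1^\infty\psi(Lv)\,Lg(Lv)\dd v+o_p(1).\label{eq:HL}
\end{align}
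\end{prop}

\begin{proof}
A Poisson variable $Z$ with mean $\lambda$ satisfies $\EE[Zc(Z-1)]=\lambda\EE[c(Z)]$ and $\EE[h_Z]=\log\lambda+\gamma_{\mathrm E}+E_1(\lambda)$.
These identities give the mean in \eqref{eq:H0}.
The increments of $j\mapsto jh_{j-1}$ lie in $[0,1+h_j]$.
By the Poisson Poincar\'e inequality $\Var(c(Z))\le\lambda\EE[\{c(Z+1)-c(Z)\}^2]$, we obtain $\Var(\hat H^0)\le C(\log n)^2/n$.
This proves \eqref{eq:H0}.

Similarly, $\EE[\hat\psi(u)]=\psi(u)$, and for $0\le u\le L$,
\[
\Var(\hat\psi(u))\le\frac1n\sup_{j\ge0}\,(j+1)\Big(\frac{u^j}{j!}\Big)^2\le\frac{(1+u)e^{2u}}n\le\frac{1+L}{\sqrt n}.
\]
This proves the first assertion and shows that $\int_0^L(\hat\psi-\psi)g\dd u\to^p0$.
Finally, $\int_0^\infty J(\lambda u)e^{-uy}\dd u=y^{-1}e^{-\lambda/y}$, so Fubini's theorem and the substitution $y\mapsto1/y$ yield
\[
\int_0^\infty J(\lambda u)g(u)\dd u=\int_0^\infty\frac{e^{-\lambda/y}}{y(1+y)}\dd y=g(\lambda).
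\]
Therefore $\sum_ip_iE_1(\lambda_i)=\int_0^\infty\psi(u)g(u)\dd u$, and \eqref{eq:HL} follows.
\end{proof}

\subsection{Tail correction and selection}

For $t\in[0,\bar s]$, let
\[
\Psi(t,a)=\EE[J(aY_t)],\qquad \rho(t,a)=\int_1^\infty\Psi(t,av)\frac{\dd v}v,
\]
with $\Psi(t,\infty)=\rho(t,\infty)=0$.
We have $|\Psi(t,a)|\le\min\{1,a^{-1/4}\}$.
Hence $\rho$ is continuous on $[0,\bar s]\times(0,\infty]$, and $(t,a)\mapsto\Psi(t,av)$ is a continuous map from the compact set $[0,\bar s]\times[0,\infty]$ to $L^2(0,1)$.
Put
\[
\check s=\frac{\log\max\{1,\max_in_i\}}{\log N},\qquad \tilde s=\min\{\check s,\bar s\},
\]
and let $\hat a$ be the smallest minimizer of $\|\hat\psi(Lv)-\Psi(\tilde s,av)\|_2$ over $a\in[0,\infty]$.
The proposed estimator is
\begin{equation}\label{eq:proposed}
\hat H=\begin{cases}
\hat H^{\mathrm C}, & \text{if } \|\hat\psi(Lv)\|_2>\frac12+\check s,\\
\hat H^{\mathrm L}+\rho(\tilde s,\hat a), & \text{otherwise.}
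\end{cases}
\end{equation}

\section{Consistency of the proposed estimator}\label{sec:consistency}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
For fixed $t$, the map $a\mapsto\Psi(t,av)\in L^2(0,1)$ is injective and vanishes only at $a=\infty$.
Indeed, for finite $a$ the function is continuous in $v$ and equals $1$ at $v=0$.
If $a'<a<\infty$ gave the same function, then $\Psi(t,a)=\Psi(t,a(a'/a)^l)\to1$ as $l\to\infty$, contradicting $|J(z)|<1$.

When $s<1$, we may pass to a subsequence and assume that $nLp_K\to a\in[0,\infty]$.
As $nLp_K\asymp N\log N/K$, condition (ii) forces $a=\infty$ and condition (iii) forces $a>0$.

\emph{Case 1: $s\ge1$ or $a=\infty$.}
For $0<\eta\le1/4$, we have
\begin{equation}\label{eq:psibound}
|\psi(Lv)|\le v^{-\eta}(nL)^{-\eta}S_{1-\eta}.
\end{equation}
If $s>1$, choose $\eta$ with $s(1-\eta)>1$, so that $S_{1-\eta}$ is bounded.
If $s\le1$, choose $\eta=1/4$; then Lemma~\ref{lem:RV} gives
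\[
(nL)^{-1/4}S_{3/4}\le C\{K/(nL)\}^{1/4}(Kp_K)^{3/4}.
\]
This tends to zero, because $K/(nL)\to0$ when $s<1$, while $K/(nL)$ is bounded and $Kp_K\to0$ when $s=1$.
In all cases the coefficient of $v^{-\eta}$ in \eqref{eq:psibound} tends to zero.
By Proposition~\ref{prop:linear}, $\hat H^{\mathrm L}$ is consistent and $\|\hat\psi(Lv)\|_2\to^p0$, so the second line of \eqref{eq:proposed} is selected with probability tending to one.
Comparison with the candidate $a=\infty$ gives $\|\Psi(\tilde s,\hat av)\|_2\le2\|\hat\psi(Lv)\|_2$.
By compactness, $\hat a\to^p\infty$, and thus $\rho(\tilde s,\hat a)\to^p0$.

In the remaining cases, $s\le\bar s$ and $a<\infty$.
Since $\psi(Lv)=\EE[e^{-\lambda_I}J(vL\lambda_I)]$, Lemma~\ref{lem:RV}(b) gives
\begin{equation}\label{eq:psilimit}
\psi(Lv)\to\Psi(s,av)\quad(v>0).
\end{equation}
Moreover, $\lambda_1=NK^{s-1+o(1)}\le N^{s+o(1)}$, with equality when $a>0$.
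The bound $\PP(\max_in_i>l)\le n(e\lambda_1/l)^l$ shows that $\max_in_i=O_p(\lambda_1+\log N)$.
Also, $n_1/\lambda_1\to^p1$ if $\lambda_1\to\infty$.
Therefore $\check s\le s+o_p(1)$, and $\check s\to^ps$ when $a>0$.

\emph{Case 2: $a=0$.}
Condition (i) holds, and $\|\hat\psi(Lv)\|_2\to^p1>1/2+s$.
Hence $\hat H^{\mathrm C}$ is selected with probability tending to one, and Proposition~\ref{prop:collision} applies.

\emph{Case 3: $0<a<\infty$.}
By \eqref{eq:psilimit}, injectivity, and compactness, $(\tilde s,\hat a)\to^p(s,a)$.
The integrand in \eqref{eq:HL} is at most $Cv^{-5/4}$ in absolute value by \eqref{eq:psibound}, so the integral tends to $\rho(s,a)$.
Thus the second line of \eqref{eq:proposed} is consistent.
If $s<1/2$, so is the first line, since $N^3S_3\ge N^3/K^2\to\infty$.
If $s\ge1/2$, the second line is selected with probability tending to one, since $\|\Psi(s,av)\|_2<1\le1/2+s$.
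\end{proof}

The sufficiency part of Theorem~\ref{thm:main} now follows.
For $s<1/2$ we use Proposition~\ref{prop:collision}.
For $s\ge1/2$ we use Theorem~\ref{thm:adaptive}, taking $\bar s=s$ when $s<1$.

\section{Indistinguishable regularly varying populations}\label{sec:hard}

In this section, $1/2\le s\le1$ and $d=1/s$.
Moment matching and its duality with polynomial approximation are established tools for lower bounds \cite{Jiao,VV,WY}.
The additional difficulty here is that the matching measures must both have densities close to the same power on every interval $[x,2x]$.

\subsection{Moment matching by a slowly varying perturbation}

\begin{prop}\label{prop:match}
There are constants $B_0$ and $C$, depending only on $d$, with the following property.
Let $B\ge B_0$ and $D\in\mathbb N$, with $D\le B$ if $d=1$.
Let $0<\gamma\le1/4$, and put $X=BD^2$ and $b=e^\gamma$.
Then there is a measurable function $w:[b,\infty)\to[-1/2,1/2]$, vanishing on $(X,\infty)$, such that
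\begin{gather}
|w(y)-w(x)|\le\frac{C\gamma}{(\log B)^\sigma}\Big(1+\log\frac yx\Big)\quad(b\le x\le y),\label{eq:slow}\\
\int_b^Xx^{j-d}\{1+w(x)\}\dd x=\int_1^Xx^{j-d}\dd x\quad(j=0,\ldots,D),\label{eq:moments}\\
\int_b^X\frac{\log x}{x^d}\{1+w(x)\}\dd x-\int_1^X\frac{\log x}{x^d}\dd x\ge
\begin{cases}\gamma/\{2(d-1)\}&(d>1),\\ \gamma(\log B)/8&(d=1).\end{cases}\label{eq:gap}
\end{gather}
\end{prop}

\begin{proof}
Put $R=\sqrt B$ and $u=\log x/\log R$.
For $1\le x\le R$, let $\omega(x)=(1-u)(1-3u)$ if $d>1$ and $\omega(x)=1-u$ if $d=1$.
Set $\omega(x)=0$ for $x>R$.
Then $|\omega|\le1$, $\omega(1)=1$, and $\omega$ is Lipschitz in $\log x$ with constant $8/\log B$.
Define
\[
\delta=\frac{\int_1^bx^{-d}\dd x}{\int_b^R\omega(x)x^{-d}\dd x}
=\Big\{1+O\Big(\frac1{\log B}\Big)\Big\}\times
\begin{cases}b^{d-1}-1&(d>1),\\4\gamma/\log B&(d=1).\end{cases}
\]
For large $B$, we have $0<\delta\le4\gamma/3\le1/3$.
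On the polynomials $P$ of degree at most $D$, consider
\[
\mathcal T(P)=\int_1^bP(x)x^{-d}\dd x-\delta\int_b^RP(x)\omega(x)x^{-d}\dd x,\qquad
\|P\|=\int_2^X|P(x)|x^{-d}\dd x.
\]
By the choice of $\delta$, $\mathcal T(1)=0$.
Moreover, $|\mathcal T(x)|\le C\gamma R^{2-d}$.
This is immediate for $d<2$, and for $d=2$ it follows from $\int_1^R\omega(x)x^{-1}\dd x=0$.
Expanding $P$ at zero and applying Lemma~\ref{lem:poly} below, we obtain
\[
|\mathcal T(P)|\le C\gamma\Big[R^{2-d}\min\Big\{B^{d-2},\frac1{\log B}\Big\}+R^{3-d}B^{d-3}\Big]\|P\|\le C\gamma\,\eta_B\|P\|,
\]
where $\eta_B=B^{-(2-d)/2}$ for $d<2$ and $\eta_B=1/\log B$ for $d=2$.
By the Hahn--Banach theorem and the duality of $L^1$ and $L^\infty$, there is a function $w_*$, vanishing outside $[2,X]$, such that $|w_*|\le C\gamma\eta_B$ and $\mathcal T(P)=\int P(x)w_*(x)x^{-d}\dd x$ for all such $P$.

Set $w=\delta\omega+w_*$.
Then \eqref{eq:slow} and \eqref{eq:moments} hold, and $|w|\le1/2$ for large $B$.
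By \eqref{eq:moments} with $j=0$, we may replace $\log x$ by $\log(x/b)$ in \eqref{eq:gap}.
Its left-hand side is therefore at least $\int_b^\infty w(x)x^{-d}\log(x/b)\dd x$.
If $d>1$, then $|w(x)-\delta|\le C\gamma(1+\log x)/\log B$, and this integral equals
\[
\frac{1-b^{1-d}}{(d-1)^2}+O\Big(\frac\gamma{\log B}\Big),\qquad\text{where}\quad 1-b^{1-d}\ge\frac78(d-1)\gamma.
\]
If $d=1$, then $X\le B^3$, and the integral equals $\gamma(\log B)/6+O(\gamma)$.
In both cases, \eqref{eq:gap} holds for large $B$.
\end{proof}

\begin{lem}\label{lem:poly}
Let $1\le d\le2$ and $X=BD^2$, where $B\ge36^2$.
There is an absolute constant $C$ such that every polynomial $P$ of degree at most $D$ satisfies
\begin{gather*}
|P'(0)|\le C\min\{B^{d-2},1/\log B\}\|P\|,\\
|P(x)-P(0)-P'(0)x|\le CB^{d-3}x^2\|P\|\quad(0\le x\le\sqrt B).
\end{gather*}
\end{lem}

\begin{proof}
Define $W$ on $[0,X]$ by $W(X\sin^2t)=\{\sin(Dt)/(D\sin t)\}^4$.
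This is a polynomial of degree $2D-2$ with $W(0)=1$ and
\[
0\le W(x)\le\min\{1,(B/x)^2\}\le(B/x)^d.
\]
Markov's inequality \cite{DL} states that a polynomial $F$ of degree at most $l$ satisfies $\max|F'|\le(2l^2/X)\max|F|$ on $[0,X]$.
For $l=3D$, the factor is $18/B$.
Let $\Omega=\max_{[0,X]}|PW|$.
Then $|PW|\ge\Omega/2$ on a subinterval of $[0,X]$ of length $B/36$, at least half of which lies in $[2,X]$.
Hence
\[
\frac{\Omega B}{144}\le\int_2^X|PW|\dd x\le B^d\|P\|.
\]
Markov's inequality also shows that $W\ge1/2$ on $[0,B/36]$, which contains $[0,\sqrt B]$.
Applying it to $PW$, $W$, and their derivatives, and differentiating the quotient $P=PW/W$, we get
\[
|P'|\le C\Omega/B\le CB^{d-2}\|P\|,\qquad |P''|\le C\Omega/B^2\le CB^{d-3}\|P\|
\]
on $[0,\sqrt B]$.
It remains to prove the bound $|P'(0)|\le C\|P\|/\log B$.
The estimate for $P''$ gives
\[
\int_2^{\sqrt B}|P(0)+P'(0)x|\,x^{-d}\dd x\le\{1+CB^{(d-3)/2}\}\|P\|\le C\|P\|.
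\]
For $x>0$ outside one interval of the form $[y,3y]$, we have $|P(0)+P'(0)x|\ge|P'(0)|x/2$.
Since $x^{1-d}\ge1/x$ for $x\ge1$, the left-hand side is at least $\frac12|P'(0)|\log(\sqrt B/6)$, and the bound follows.
\end{proof}

\subsection{Construction of the populations}

\begin{prop}\label{prop:hard}
There are constants $B_0$ and $C_0$, depending only on $s\in[1/2,1]$, with the following property.
Let $r\in\mathbb N$, and let $f_0$ be positive and nonincreasing, with $i^sf_0(i)$ constant for $i\ge r$.
Let $k$ be sufficiently large in terms of $s$, $r$, and $f_0$, and suppose that
\[
B_0\le B\le k^{1/4},\qquad k^{-1/10}\le\gamma\le\frac14,\qquad N\le\frac k{400B\log k},
\]
with $B\ge3\log k$ if $s=1$.
Put $\Delta=\gamma/2$ if $s<1$ and $\Delta=\gamma\log B/(8\log k)$ if $s=1$.
Then, for every estimator $\hat H$, there are $K\in[k/4,2k]$ and a positive nonincreasing $f$ such that
\begin{enumerate}
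\item[(a)] $f(i)=f_0(i)$ for $i\le r$;
\item[(b)] $\osc_sf(i)\le C_0\gamma/(\log B)^\sigma$ for $i\ge r$, and $\osc_sf(i)=0$ for $i\ge K$;
\item[(c)] $\PP(|\hat H-H(\bm p^{f,K})|\ge\Delta/4)\ge1/3$ for a sample of size $N$ from $\bm p^{f,K}$.
\end{enumerate}
\end{prop}

\begin{proof}
By scaling, assume that $f_0(i)=i^{-s}$ for $i\ge r$.
All limits below are taken as $k\to\infty$, uniformly in $B$, $\gamma$, $N$, and $\hat H$.
Apply Proposition~\ref{prop:match} with $D=\lceil2\log k\rceil$, and put $(b_0,w_0)=(1,0)$ and $(b_1,w_1)=(b,w)$.
Let $M=\lfloor kX^{-d}\rfloor$, so that $M\ge k^{3/7}\ge r$ for large $k$.

For $h\in\{0,1\}$, we define a random population.
Set $x_i=k^sf_0(i)$ for $i\le M$; these numbers are at least $X$.
Let $x_{M+1}\ge\cdots\ge x_K$ be the points of a Poisson process on $[b_h,X]$ with intensity
\[
\nu_h(\mathrm dx)=kd\,x^{-d-1}\{1+w_h(x)\}\dd x.
\]
Define $f(i)=k^{-s}x_i$ for $i\le K$ and $f(i)=f(K)(K/i)^s$ for $i>K$.
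Then $f$ is nonincreasing and satisfies (a).

\emph{Step 1: regular variation.}
Let $\bar w_h(x)=d\int_1^\infty w_h(xy)y^{-d-1}\dd y$.
As an average of dilations of $w_h$, this function satisfies \eqref{eq:slow} and $|\bar w_h|\le1/2$, and it vanishes on $[X,\infty)$.
Moreover,
\begin{equation}\label{eq:rank}
kX^{-d}+\nu_h([x,X])=kx^{-d}\{1+\bar w_h(x)\}\quad(b_h\le x\le X).
\end{equation}
At $x=b_h$, this quantity lies between $0.3k$ and $1.5k$, so $\PP(k/4\le K\le2k)\to1$.
The numbers $\nu_h([x_{M+j},X])$ are the initial arrival times $\Gamma_j$ of a Poisson process of rate one.
By the H\'ajek--R\'enyi inequality,
\[
\PP\Big(\sup_{j\ge1}\frac{|\Gamma_j-j|}{M+j}>M^{-1/3}\Big)\le M^{2/3}\sum_{j\ge1}\frac1{(M+j)^2}\le M^{-1/3}.
\]
Outside this event, \eqref{eq:rank} and the identity $i^sf(i)=(ix_i^d/k)^s$ give
\[
\log\{i^sf(i)\}=s\log\{1+\bar w_h(x_i)\}+O(k^{-1/7})\quad(r\le i\le K),
\]
where the case $i\le M$ is trivial.
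In particular, $x_i/x_j\le7$ for $r\le i\le j\le\min\{2i,K\}$.
Since $k^{-1/7}=o(\gamma/(\log B)^\sigma)$, inequality \eqref{eq:slow} now yields (b), with $C_0$ depending only on $s$.

\emph{Step 2: separation of the entropies.}
Let $U=\sum_{i\le K}x_i$ and $V=\sum_{i\le K}x_i\log x_i$, so that $H(\bm p^{f,K})=\log U-V/U$.
By \eqref{eq:moments} with $j=0$, the mean $\bar U$ of $U$ does not depend on $h$.
Computing it for $h=0$, we find $\bar U\sim kd/(d-1)$ if $s<1$ and $\bar U\sim k\log k$ if $s=1$.
The variances of $U$ and $V$ are at most $CkX(\log X)^2=o(k^{4/3})$, and $\EE_h[V]=O(\bar U\log k)$.
Thus, with probability tending to one,
\[
|H(\bm p^{f,K})-H_h|\le k^{-1/4}=o(\Delta),\qquad H_h:=\log\bar U-\EE_h[V]/\bar U.
\]
The difference $\EE_1[V]-\EE_0[V]$ is $kd$ times the left-hand side of \eqref{eq:gap}.
Therefore $H_0-H_1\ge(1-o(1))\Delta$.

\emph{Step 3: closeness of the data.}
Put $\tau=1/(16BD)$, so that $\tau X=D/16$.
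Given the population, draw independent Poisson frequencies with means $\tau x_i$.
The frequencies of the first $M$ species have the same law for both values of $h$ and are independent of the rest.
By the marking theorem, the numbers of remaining species with frequencies $j=1,2,\ldots$ are independent Poisson variables with means $\int\phi_j(\tau x)\nu_h(\mathrm dx)$.
By \eqref{eq:moments}, $\nu_0$ and $\nu_1$ have the same moments of orders $1,\ldots,D+1$, and their masses add up to at most $3k$.
Expanding $e^{-\tau x}$, we bound the total variation distance between the two laws of $(m_j)_{j\ge1}$ by
\begin{align*}
\sum_{j\ge1}\Big|\int\phi_j(\tau x)(\nu_1-\nu_0)(\mathrm dx)\Big|
&\le\sum_{l>D}\frac{2^l}{l!}\Big|\int(\tau x)^l(\nu_1-\nu_0)(\mathrm dx)\Big|\\
&\le3k\sum_{l>D}\Big(\frac{eD}{8l}\Big)^l\le3ke^{-D}\le\frac3k.
\end{align*}

\emph{Step 4: reduction to testing.}
If $K\ge k/4$, the Poisson sample size has conditional mean $\tau U\ge k/(192B\log k)$, which exceeds $2N$ and tends to infinity.
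Hence, with probability tending to one, we can apply $\hat H$ to a random subsample of size $N$.
Given the population, such a subsample consists of independent draws from $\bm p^{f,K}$.
Consider the test that selects the $h$ for which $H_h$ is nearest to $\hat H$, and selects $h=0$ if there are fewer than $N$ observations.
By Step~3, it errs with probability at least $1/2-o(1)$ for one value of $h$.
By Step~2, an error implies $|\hat H-H(\bm p^{f,K})|\ge\Delta/4$, except on an event of probability $o(1)$.
Hence some realization of the population has the properties in Step~1 and satisfies (c).
\end{proof}

\section{Necessity of the sample sizes}\label{sec:necessity}

\subsection{Known exponent}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Suppose that $N_0$ violates the stated condition, and fix an estimator $\hat H$.

\emph{The case $1/2\le s\le1$.}
We construct a single $f\in\RR_s$ on which $\hat H$ fails for infinitely many $K$.
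Put $s_j=s$ if $s<1$ and $s_j=j/(j+1)$ if $s=1$, so that always $s_j\in[1/2,1)$.
Start with $K_0=1$ and $f(1)=1$.

Suppose that $f$ has been defined up to $r=K_{j-1}$, and extend it to $f_0$ by $f_0(i)=f(r)(r/i)^{s_j}$ for $i>r$.
We apply Proposition~\ref{prop:hard} with exponent $s_j$ and $\gamma=1/4$.
First choose $B\ge B_0$ so large that $C_0/\log B\le1/j$.
Since $N_0$ is nondecreasing and $\liminf N_0(K)(\log K)/K=0$, there are arbitrarily large $k\ge8r$ with
\[
N_j:=N_0(2k)\le k/(400B\log k).
\]
The proposition extends $f$ up to some $K_j\in[2K_{j-1},2k]$ in such a way that
\[
\PP\big(|\hat H-H(\bm p^{f,K_j})|\ge1/32\big)\ge1/3
\]
at the sample size $N_j\ge N_0(K_j)$.
Later steps do not change $\bm p^{f,K_j}$.

The resulting $f$ is nonincreasing.
For $K_{j-1}\le i<K_j$, the interval $[i,2i]$ is contained in $[K_{j-1},K_{j+1}]$.
Splitting it at $K_j$ gives $\osc_sf(i)\le2/j+|s-s_j|$.
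Hence $f\in\RR_s$, and $N_0$ is not sufficient.

\emph{The case $s<1/2$.}
Along a subsequence, $N:=N_0(K)\le C\sqrt K$.
Take $f(i)=i^{-s}$ with $K$ and with $\lfloor K/2\rfloor$ species.
By \eqref{eq:HK}, the entropies differ by $\log2+o(1)$.
In a Poisson sample with mean size $t=2C\sqrt K$, all observations are distinct with probability
\[
\prod_ie^{-tp_i}(1+tp_i)\ge\exp(-t^2S_2/2),
\]
which is bounded away from zero for both populations.
The same is then true for a sample of size $N$.
On this event, $\hat H$ has the same conditional law under both populations, so it cannot be consistent along both.

\emph{The case $s>1$.}
Now $N_0$ is bounded by a constant $N$.
Take $f(i)=i^{-s}$, and obtain a second sequence by increasing $f(1)$ until the limiting entropy is different.
Under both populations, all $N$ observations coincide with probability bounded away from zero, and we conclude as before.
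\end{proof}

\subsection{Unknown exponent}

We use the following bound of Roos~\cite{Roos}.
Suppose that independent items fall into at most one category each, item $i$ falling into category $j$ with probability $a_{ij}$.
Then the total variation distance between the category counts and independent Poisson variables with the same means is at most $C\sum_j(\sum_ia_{ij}^2/\sum_ia_{ij})$, where $C$ is absolute.
Its application to frequency counts follows Valiant~\cite{Valiant}.
The scale $S_3^{-1/3}$ also governs generalized uniformity testing~\cite{BC}.

\begin{proof}[Proof of Proposition~\ref{prop:triple}]
As a function of $K'$, the quantity $S_2(\bm q)$ is of order $1/K'$ and has increments $O((K')^{-2})$.
We can therefore choose $K'\asymp K$ with $S_2(\bm q)=S_2(\bm p)+O(K^{-2})$.
By \eqref{eq:kappa}, $H(\bm p)-H(\bm q)\to\kappa(s)-\kappa(s')\ne0$.
By Lemma~\ref{lem:RV} and the condition on $s'$, we have $S_3(\bm q)=O(S_3(\bm p))$.

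Let $t\ge2N$ be a constant multiple of $S_3(\bm p)^{-1/3}$.
Then $t=O(K^{2/3})$, $t^2S_2\to\infty$, and $t^3S_3\le c$ for both populations and some constant $c$.
Take Poisson samples of mean size $t$.
By subsampling, it suffices to show that the two laws of $(m_j)_{j\ge1}$ have overlap bounded away from zero, where the overlap is one minus the total variation distance.

Fix $\eta\in(0,1)$, and call a species heavy if its mean frequency exceeds $\eta$.
Under either population, the heavy species have total mean frequency at most $c/\eta^2$.
They are thus all unobserved with probability at least $e^{-c/\eta^2}$, independently of the other species.
By the bound of Roos, the counts $(m_j)_{j\ge1}$ of the other species are within distance $C\sum_{j\ge1}\eta^j/j!\le C\eta$ of independent Poisson variables whose means satisfy
\[
\mu_1=t-t^2S_2+O(c/\eta^2),\qquad \mu_2=t^2S_2/2+O(c/\eta^2),\qquad \sum_{j\ge3}\mu_j\le c.
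\]
Write $\mu_j$ and $\mu_j'$ for the means under $\bm p$ and $\bm q$.
For $j=1,2$, they tend to infinity and differ by $O(1)$.
The Hellinger affinity of the two Poisson vectors is therefore
\[
\exp\Big\{-\frac12\sum_j\Big(\sqrt{\mu_j}-\sqrt{\mu_j'}\Big)^2\Big\}\ge e^{-c-o(1)},
\]
and their overlap is at least $e^{-2c}/2-o(1)$.
This limit does not depend on $\eta$, so a sufficiently small fixed $\eta$ gives the claim.
\end{proof}

\section{Minimax rates}\label{sec:rates}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For the lower bound, apply Proposition~\ref{prop:hard} with $r=1$, $f_0(i)=i^{-s}$, $B=k^{(1-\theta)/4}$, and $\gamma=c_1(\log k)^{\sigma-\beta}$.
If $c_1>0$ is small, property (b) implies $f\in\RR_s(\beta,A)$.
Since $\Delta\asymp\gamma$, property (c) gives the claim.

For the upper bound, we use the Poisson subsample of Section~\ref{sec:estimator} and put $\epsilon=(\log k)^{-\beta}$.
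All estimates are uniform in $f\in\RR_s(\beta,A)$ and $K\in[k/4,2k]$.
Summing the oscillations over dyadic blocks gives $\lambda_i=k^{\theta+s-1+o(1)}i^{-s}$, uniformly in $i\le K$.
Let $M$ be the largest index with $\lambda_M\ge1$.
Both $M$ and $K/M$ exceed a positive power of $k$, and $\lambda_M=1+O(\epsilon)$.
Summing the oscillations again, we obtain
\begin{equation}\label{eq:local}
\log\lambda_i=s\log(M/i)+O\big(\epsilon\{1+|\log(i/M)|\}\big)\quad(\sqrt M\le i\le K).
\end{equation}
The error term is bounded because $\beta\ge1$.

Fix an integer $j>d$.
Since $|\lambda\phi_j'(\lambda)|\le C\min\{1,\lambda^j\}$ and $js>1$, the mean value theorem gives
\[
\sum_{i\le K}\big|\phi_j(\lambda_i)-\phi_j((M/i)^s)\big|
\le\sqrt M+C\epsilon\sum_{i\ge1}\Big(1+\Big|\log\frac iM\Big|\Big)\min\Big\{1,\Big(\frac Mi\Big)^{js}\Big\}=O(\epsilon M).
\]
By unimodality, $\sum_{i\le K}\phi_j((M/i)^s)$ differs from $M\int_0^\infty\phi_j(u^{-s})\dd u$ by $O(1+M(M/K)^{js-1})$.
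Since $\Var(m_j)\le\EE[m_j]$, it follows that
\begin{equation}\label{eq:spectrum}
m_j=M\,\frac{d\,\Gamma(j-d)}{j!}\{1+O_p(\epsilon)\}.
\end{equation}

\emph{The case $s<1$.}
For $\sqrt K\le i\le K$, we have $p_i/p_K=(K/i)^s[1+O(\epsilon\{1+\log(K/i)\})]$, and the smaller ranks have total probability $K^{-(1-s)/2+o(1)}$.
Summation yields
\[
Kp_K=1-s+O(\epsilon),\qquad H(\bm p)=\log n-\log\lambda_K-\frac1{d-1}+O(\epsilon).
\]
The first relation and \eqref{eq:local} at $i=K$ imply
\[
\log\frac{(d-1)n}{dM}=\log\frac{K\lambda_K}M+O(\epsilon)=-(d-1)\log\lambda_K+O(\epsilon\log k).
\]
By \eqref{eq:spectrum}, $\hat d:=3-4m_4/m_3=d+O_p(\epsilon)$.
As $\log\lambda_K=O(\log k)$, the estimator
\[
\log n+\frac1{\hat d-1}\left\{\log\frac{(\hat d-1)\Gamma(3-\hat d)\,n}{6m_3}-1\right\}
\]
has error $O_p(\epsilon\log k)$, as required.

\emph{The case $s=1$.}
Put $\ell=\log(K/M)-\gamma_{\mathrm E}\asymp\log k$.
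By \eqref{eq:local} and $\sum_i\lambda_i=n$, we have $M/n=O(1/\log k)$.
We repeat the comparison leading to \eqref{eq:spectrum} for $\phi_1$ and for $\chi(\lambda)=\lambda E_1(\lambda)$.
The latter function has bounded variation and satisfies $|\lambda\chi'(\lambda)|\le C\min\{1,\lambda\}\log k$ for $\lambda\ge1/k$.
Since the error in \eqref{eq:local} is $O(\epsilon\log k)$, we obtain
\begin{align*}
m_1&=ME_1(M/K)+O_p(\epsilon M\log^2k)=M\ell\{1+O_p(\epsilon\log k)\},\\
\sum_ip_iE_1(\lambda_i)&=\frac Mn\int_{M/K}^\infty\frac{E_1(\lambda)}\lambda\dd\lambda+O(\epsilon\log^2k)
=\frac Mn\Big(\frac{\ell^2}2+\frac{\pi^2}{12}\Big)+O(\epsilon\log^2k).
\end{align*}
Here we used the expansions $E_1(x)=-\log x-\gamma_{\mathrm E}+O(x)$ and $\int_x^\infty\lambda^{-1}E_1(\lambda)\dd\lambda=(\log x+\gamma_{\mathrm E})^2/2+\pi^2/12+O(x)$ as $x\to0$.
Also, $2m_2=M\{1+O_p(\epsilon)\}$ by \eqref{eq:spectrum}.
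In view of \eqref{eq:H0}, the estimator
\[
\hat H^0+\frac{m_1^2}{4nm_2}+\frac{\pi^2m_2}{6n}
\]
has error $O_p(\epsilon\log^2k)$, as required.
\end{proof}

\begin{rem}
The weights $d\,\Gamma(j-d)/j!$ in \eqref{eq:spectrum} are those of the frequency counts of a Pitman--Yor process with discount $d$, continued to $d\in[1,2]$.
For $s<1$, the rate-optimal estimator thus fits a discount outside the admissible range $[0,1)$, and extends the fitted power law until its total mass equals one.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

We have characterized the sample sizes that allow consistent entropy estimation when the ranked probabilities are an unknown regularly varying sequence truncated at an unknown rank.
For $s<1/2$, coincidences give a polynomial saving over the distribution-free threshold, whether or not $s$ is known.
For $1/2\le s\le1$, no estimator, Bayesian or otherwise, lowers the order $K/\log K$ for every regularly varying sequence.
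In that range, a polynomial saving requires a stronger assumption, and Theorem~\ref{thm:rate} identifies the critical logarithmic remainder condition.

Some questions are left open.
The results are asymptotic, and the estimators have not been tuned or compared at practical sample sizes.
On the boundary $N\asymp K/\log K$, the proposed estimator is not shown to be consistent for $\bar s<s<1$, although $\bar s$ can be chosen arbitrarily close to one.
It would also be of interest to replace truncation at rank $K$ by a gradual cutoff, and to allow dependent observations.

\end{document}
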